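# Zipf's Law for Social Media Influencers under Popularity-Based Recommendations

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the quality-based model of social media, each of $m$ users is repeatedly recommended one of $n$ content creators (CCs), and follows that CC if it beats all of the user's current followees. Uniform recommendations give the $k$-th best CC $m/k$ followers in expectation, which is Zipf's law. For recommendations driven by popularity, this law has rested on simulations. We prove it and find where it ends. Under linear preferential attachment, the expectation lies between $m/(2k)$ and $m/k$ for all $m$ and $n$. If exposure increases with popularity at most like a power $\alpha<2$, then with high probability every CC ends with $\Theta(m/k)$ followers, given a large multiple of $n^{\max(1,2\alpha-1)}\log n$ users. This universality fails at $\alpha=2$. For pure powers with $\alpha\le1$, we identify the Zipf constant at ranks $1\ll k\ll n$. For pure powers with $\alpha\ge2$ and polynomially many users, we determine every follower count up to constants. There, Zipf's law holds if all users act in every round, but the best CC becomes the sole winner as the share of active users tends to zero.

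## 1 Introduction

On platforms built around user-generated content, the income of a content creator (CC) depends on the size of their audience. That audience is shaped both by the quality of the content and by a recommender system (RS), which tends to promote whoever is already popular. A basic question is therefore how many followers the $k$-th best CC obtains, and how much the answer depends on the RS.

Pagan et al. [2] introduced a model in which users follow a recommended CC only if it improves on all their followees. They derived Zipf's law, that audiences are proportional to $1/k$, for uniform random (UR) recommendations, and observed it in simulations of preferential attachment (PA). Ionescu, Pagan and Hannák [1] then showed that the RS can matter a great deal. If only the most followed CCs are recommended (ExtremePA), then in a large population the best CC wins with probability about $1/n$. They also stressed that a law for averages at convergence says little about a single run, or about the period before convergence.

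Two gaps remain. First, to our knowledge, Zipf's law has not been proved in this model for PA, even in expectation. Second, it is not known where between UR and ExtremePA the law breaks down. Classical network models suggest that it should break as soon as attachment is superlinear.

This paper closes both gaps. In the model of [1], with $m$ users and $n$ CCs, we prove the following.

**(a)** Under PA, the $k$-th best CC ends with between $m/(2k)$ and $m/k$ followers in expectation, for all $m$, $n$ and $k$ (Theorem 1).

**(b)** Zipf's law holds ex-post, up to constants, for *every* RS whose popularity bias is at most some $\alpha<2$, provided $m\ge Cn^{\max(1,2\alpha-1)}\log n$. The RS may adapt arbitrarily to the past, and the result also describes all transient states (Theorem 2). The threshold $2$ is sharp (Theorem 3).

**(c)** Let $\mathrm{PA}_\alpha$ recommend in proportion to popularity raised to the power $\alpha$. For $\alpha\le1$ and $m\gg n\log n$, the CCs of rank $1\ll k\ll n$ obtain $(\zeta(\alpha)+o(1))m/k$ followers. The constant comes from an integral equation and is below $1$ when $\alpha>0$ (Theorem 4).

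**(d)** Suppose more generally that each user is active in a round with probability $h$, and put $N=n/h$. We determine the final audiences under $\mathrm{PA}_\alpha$ for every $\alpha\ge0$ (Theorems 2 and 5). The table holds with probability at least $1-1/N$, simultaneously for $2\le k\le n$, with constants depending only on $\alpha$.

| Exponent | Users assumed | Order of the audience of the $k$-th best CC |
|---|---|---|
| $0\le\alpha\le1$ | $m\ge CN\log N$ | $m/k$ |
| $1<\alpha<2$ | $m\ge CN^{2\alpha-1}\log N$ | $m/k$ |
| $\alpha=2$ | $m\ge CN^3\log N$ | $\frac mk\big(\sqrt h+1/\log(eN/k)\big)$ |
| $\alpha>2$ | $m\ge CN^3\log N$ | $\frac mk\big(h+(k/N)^{(\alpha-2)/(\alpha-1)}\big)$ |

## 2 Related Work

**Networks.** In growing networks with attachment proportional to a power of the degree, the power law of [7] requires exponent exactly one. Smaller exponents give lighter tails, and larger ones give a dominant vertex [8, 9]. In our setting Zipf's law persists over a whole interval of exponents. The recent work [10] compares quality-based selection and PA as two separate mechanisms, whereas we study their interaction.

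Under UR, the followees of a user are the records of an independent sequence, so the formula $m/k$ is a form of Rényi's theorem on records [5]. Corominas-Murtra, Hanel and Thurner [6] showed that the closely related sample-space-reducing processes obey Zipf's law for many *fixed* sampling distributions. Here the sampling distribution is generated by the process itself.

**Fairness.** Our starting point is [1], which defines ex-ante and ex-post fairness for CCs. Its continuation [3] studies the family $\mathrm{PA}_\alpha$ and the chance that individual CCs are ranked fairly. Jaoua et al. [4] obtain exactly $m/k$ followers by assigning all $n!$ viewing orders to users, and propose pairwise comparisons as a practical substitute. We show that ordinary popularity-based RSs already achieve this profile up to constants.

**Recommender Systems.** The effect of popularity bias on the success of good items has also been studied in cultural markets [11]. Our proofs borrow two standard devices from reinforced processes [12]: the martingale of proportions in a Pólya urn, and the substitution $x\mapsto x^{1-\alpha}$ for nonlinear urns. Concentration comes from the usual exponential supermartingale [13].

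## 3 Model

We use the model of [1]. There are $m$ users and $n\ge2$ creators $CC_1,\dots,CC_n$, listed in strictly decreasing order of quality. The follower network starts empty. A user who is recommended a CC follows it exactly when it is strictly better than all of that user's current followees. Links are never removed. We write $a_j(t)$ for the number of followers of $CC_j$ after $t$ rounds.

### 3.1 Recommendation Function

After round $t$, the RS chooses a probability vector $p(t)$. In round $t+1$, each user is independently recommended $CC_j$ with probability
$$q_j(t)=h\,p_j(t),$$
and is inactive with probability $1-h$. Here $h\in(0,1]$, and the model of [1] is the case $h=1$. A small $h$ describes an RS that refreshes its counts after only a small share of users have acted. Throughout, $N=n/h$.

We consider two classes of RSs.

- **Power preferential attachment, $\mathrm{PA}_\alpha$.** Here $p_j(t)$ is proportional to $(1+a_j(t))^\alpha$, with $\alpha\ge0$. UR is $\mathrm{PA}_0$ and PA is $\mathrm{PA}_1$. ExtremePA is the limit $\alpha\to\infty$ at fixed $m$ and $n$.

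- **Bias at most $\alpha$.** Here $p(t)$ may depend arbitrarily on the past, subject to
$$p_j(t)\le p_i(t)\,\max\Big(1,\frac{1+a_j(t)}{1+a_i(t)}\Big)^{\alpha}\qquad\text{for all }i,j.\tag{1}$$
This class contains $\mathrm{PA}_{\alpha'}$ for all $\alpha'\le\alpha$, and all adaptive mixtures of these RSs.

Under (1), the first round is uniform, and $p_1(t)\ge n^{-1}(1+m)^{-\alpha}$ always. Hence the first time $T$ at which everybody follows $CC_1$ is almost surely finite. The network does not change after $T$.

### 3.2 Metrics of Interest

We write $f\lesssim g$ or $f=O(g)$ when $|f|\le Cg$, and $f\asymp g$ when $f\lesssim g\lesssim f$. Unless stated otherwise, the positive constants $c,C$ depend only on $\alpha$. We study three properties.

- **Ex-ante Zipf's law:** $\mathbb E[a_k(T)]\asymp m/k$ for all $k$.
- **Ex-post Zipf's law:** $a_k(T)\asymp m/k$ for all $k$ in the same run.
- **Fairness of ranks.** Let $\operatorname{rank}(k)=1+|\{j:a_j(T)>a_k(T)\}|$. An outcome is $CC_k$-fair in the sense of [1] if $\operatorname{rank}(k)\le k$. We bound the ratio $\operatorname{rank}(k)/k$.

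## 4 Results

Subsection 4.1 treats PA in expectation. Subsection 4.2 reduces the ex-post questions to deterministic inequalities, which Subsections 4.3–4.5 then analyse. Subsection 4.6 draws the consequences for fairness.

Let $S_j(t)$ be the fraction of users who follow none of $CC_1,\dots,CC_j$. These are exactly the users who would accept $CC_j$. Let $Q_j=q_1+\dots+q_j$. We omit the time $t$ when it is clear, and a prime denotes the value at time $t+1$.

### 4.1 Zipf's Law in Expectation

*Summary.* We follow the share of $CC_k$ in the total weight of the top $k$ CCs. In expectation this share can only fall, and it falls no faster than users discover the top $k$.

*Take-away.* Compared with UR, PA raises no CC's expected audience and costs no CC more than half of it, whatever the size of the platform.

**Theorem 1.** *Under PA, for all $m$, $n$, $h$ and $1\le k\le n$,*
$$\frac m{2k}\le\mathbb E[a_k(T)]\le\frac mk.$$

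*Proof.* Call a user an *outsider* if they follow none of the top $k$ CCs, and an *insider* otherwise. Put
$$A=\sum_{i\le k}(1+a_i),\qquad R=\frac{1+a_k}{A}=\frac{q_k}{Q_k}.$$
Fix a user, and let $V=R\cdot\mathbf 1\{\text{this user is an outsider}\}$. Given the past $\mathcal F_t$, the user starts to follow $CC_k$ in round $t+1$ with probability $Q_kV$.

Condition on $\mathcal F_t$, on the set of outsiders who are recommended a top-$k$ CC in this round, and on the number $b$ of new links made by insiders. Let $\nu$ be the size of that set. Its members all accept their recommendations, while the insiders' new links all go to $CC_1,\dots,CC_{k-1}$. Thus $a_k$ grows by a $\mathrm{Bin}(\nu,R)$ variable, and the conditional mean of $R'$ is
$$R\,\frac{A+\nu}{A+\nu+b}\in\big[R(1-b/A),\,R\big].$$

Given $\mathcal F_t$, the variable $b$ is independent of the outsiders' recommendations. Its mean is at most $AQ_k$, because there are at most $A$ insiders. An outsider stays outside with probability $1-Q_k$. Therefore
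$$(1-Q_k)^2V\le\mathbb E[V'\mid\mathcal F_t]\le(1-Q_k)V,$$
which gives $Q_kV\le V-\mathbb E[V'\mid\mathcal F_t]\le2Q_kV$.

Take expectations and sum over $t$. Since $V(0)=1/k$ and $\mathbb E[V(t)]\to0$, the user ever follows $CC_k$ with probability between $1/(2k)$ and $1/k$. ∎

### 4.2 Regular Runs

*Summary.* Lemma 1 shows that follower counts stay close to their accumulated conditional means. Lemma 2 shows that worse CCs cannot pull far ahead of better ones. Lemma 3 bounds how quickly they fall behind.

*Take-away.* The lag of the CCs behind the best one is controlled by a single sequence $\lambda_t$. Its growth changes character at $\alpha=2$.

Define
$$X_j(t)=\sum_{s<t}q_j(s)S_j(s),\qquad Y_j(t)=\sum_{s<t}Q_j(s)S_j(s),\qquad \eta=20\sqrt{\frac{N\log N}{m}}.$$
Then $X_j(1)=1/N$ and $Y_j(1)=j/N$. Call a run *regular* if $T<\infty$ and, for all $j$ and all $t\ge1$,
$$\Big|\frac{1+a_j}{m}-X_j\Big|\le\eta\sqrt{X_j/N},\qquad |1-S_j-Y_j|\le\eta\sqrt{Y_j/N}.\tag{2}$$

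**Lemma 1.** *If the RS satisfies (1) and $\eta\le1/100$, the run is regular with probability at least $1-1/N$.*

*Proof.* Let $(Z,X)$ be one of the $2n$ pairs $(a_j,X_j)$ and $(m(1-S_j),Y_j)$. Each increment of $Z$ is conditionally binomial, with mean equal to the increment of $mX$. Hence $\exp(z(Z-mX)-z^2mX)$ is a supermartingale for $|z|\le1$.

Apply the maximal inequality with $z=\pm\eta2^{-\ell}/16$, where $\ell\ge0$ is an integer. The probability that at some time
$$4^\ell\le NX<4^{\ell+1}\quad\text{and}\quad|Z/m-X|>\tfrac\eta2\sqrt{X/N}$$
is at most $2\exp(-\eta^2m/(64N))\le2N^{-6}$. At most $2N$ values of $\ell$ satisfy $4^\ell\le3N$. So, with probability at least $1-8N^{-4}\ge1-1/N$, no such deviation occurs for any pair while $X\le3$.

On this event $X$ never exceeds $2$. Otherwise, as its increments are at most $1$, it would take a value in $(2,3]$ while $Z/m\le1$. Finally, $1/m\le\eta/(2N)$ accounts for the added $1$ in (2). ∎

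On a regular run with $\eta\le1/100$, the relative errors in (2) are at most $\eta$. In particular, $a_j=(1+O(\eta))mX_j\asymp mX_j$ for $t\ge1$. Also $X_j,Y_j\le2$ and $X_1(T)\ge1/2$.

From now on we consider a regular run at times $1\le t\le T$. We put $\beta=\alpha-1$ and work in one of two settings:

- **(A)** The RS has bias at most $\alpha$, where $\alpha\ge1$, and $\eta N^\beta\le\varepsilon$.
- **(B)** The RS is $\mathrm{PA}_\alpha$, where $\alpha\ge2$, and $\eta N\le\varepsilon$.

Here $\varepsilon>0$ is sufficiently small in terms of $\alpha$. No implicit constant depends on it.

For $i<j$, let $\rho=X_j/X_i$ and $\pi=1-X_i/X_i'$. Then $\rho(1)=1$ and
$$\rho'=(1-\pi)\rho+\pi\,\frac{q_j}{q_i}\,\frac{S_j}{S_i}.\tag{3}$$
Note that $S_j\le S_i$. If $S_i=0$, then $\pi=0$ and we read $S_j/S_i$ as $1$.

The inequalities $\pi\le2(1-\sqrt{X_i/X_i'})$ and $1+\beta\pi\le(1-\pi)^{-\beta}$ give, by telescoping,
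$$\sum_{t\ge1}\frac{\pi_t}{\sqrt{NX_i(t)}}\le2,\qquad\prod_{l=s}^{t-1}(1+\beta\pi_l)\le\Big(\frac{X_i(t)}{X_i(s)}\Big)^\beta\le(2N)^\beta.\tag{4}$$
For $\beta>0$, define $\Psi(\rho)=\rho^{-\beta}-1$. For $w\ge0$, the inequality $(1+z)^{-\beta}\ge1-\beta z$ with $z=\pi(\rho^\beta w-1)$ shows that
$$\rho'\le(1-\pi)\rho+\pi\rho^\alpha w\quad\Longrightarrow\quad\Psi(\rho')\ge(1+\beta\pi)\Psi(\rho)+\beta\pi(1-w).\tag{5}$$

**Lemma 2.** *In setting (A), $X_j\le(1+C\eta N^\beta)X_i$ for all $i<j$. In setting (B), $X_j\le X_i$ whenever $i<j$ and $i\le n/2$. In both settings,*
$$X_j(T)\lesssim\frac1j,\qquad X_j(T)-X_j(t)\lesssim\frac{S_j(t)+\eta}{j}.\tag{6}$$

*Proof.* In setting (A), let $\bar\rho=\max(1,\rho)$ and $\delta=\eta/\sqrt{NX_i}$. By (2),
$$\frac{1+a_j}{1+a_i}\le\frac{\rho+\delta\sqrt\rho}{1-\delta}\le\bar\rho\,\frac{1+\delta}{1-\delta}.$$
So (1) and (3) give $\bar\rho'\le(1-\pi)\bar\rho+\pi\bar\rho^\alpha(1+C\delta)$. If $\beta=0$, then (4) yields $\bar\rho\le e^{2C\eta}$. If $\beta>0$, then (4) and (5) yield $\Psi(\bar\rho)\ge-2C\beta\eta(2N)^\beta$. Both imply the claim.

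In setting (B), $q_j/q_i\le\rho^\alpha(1+C_1\eta)$ for a constant $C_1$. Hence (5) gives
$$\Psi(\rho')-C_1\eta\ge(1+\beta\pi)\big(\Psi(\rho)-C_1\eta\big)+\beta\pi(1-S_j/S_i).\tag{7}$$
At $t=1$ every user has at most one followee, so $S_i-S_j\ge a_j/m\ge1/(2N)$. Moreover, $S_i(1)\ge0.49$ since $i\le n/2$, and $q_i(1)\ge0.9/N$. It follows that $\pi_1\ge1/4$. Therefore
$$\Psi(\rho(2))-C_1\eta\ge\frac{\beta}{8N}-\alpha C_1\eta>0.$$
By (7), this quantity stays positive, so $\rho\le1$ at all times.

In both settings we obtain $q_j\lesssim q_i$ for $i\le j/2$, and thus $q_j\lesssim Q_j/j$. So each increment of $X_j$ is at most $C/j$ times that of $Y_j$. Now (6) follows from (2). ∎

We next compare every CC with the best one. From here on, $\pi$ refers to $i=1$. Put
$$u_t=X_1(t),\quad v_t=Nu_t,\quad r_t=\frac{u_{t+1}}{u_t}=\frac1{1-\pi_t},\quad\theta_j=\frac{X_j}{u},\quad\sigma_j=\frac{S_j}{S_1}.$$
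By Lemma 2, $\theta_j\le1.01$. Define also
$$\Gamma_t=\prod_{s=1}^{t-1}(1+\beta\pi_s),\qquad\lambda_1=u_1,\qquad\lambda_{t+1}=(1+\beta\pi_t)\lambda_t+\pi_tu_t,\qquad y_t=\frac{\lambda_t}{u_t}.$$
In the recursion for $\lambda$, the term $\pi u$ represents the lag newly caused by lower quality. The factor $1+\beta\pi$ represents the amplification of existing lag by the RS. Explicitly,
$$\lambda_t=\Gamma_tu_1+\sum_{s=1}^{t-1}\pi_su_s\frac{\Gamma_t}{\Gamma_{s+1}}.\tag{8}$$

**Lemma 3.** *In both settings:*

*(i) $1-\theta_j\le4j\lambda+4\alpha\eta\Gamma$.*

*(ii) If $j\ge2$, $ju\le1/100$, and $\theta_i\ge0.9$ for all $i\le j$, then $1-\sigma_j\ge ju/3$.*

*(iii) $y\lesssim1$ if $\alpha<2$; $\;y\le\log(ev)$ if $\alpha=2$; and $y\lesssim v^{\alpha-2}$ if $\alpha>2$.*

*Proof.* (i) First, $1-\sigma_j\le4ju$. This is trivial if $u>1/4$. Otherwise $S_1\ge1/2$ and $S_1-S_j\le\sum_{i=2}^ja_i/m\le2ju$.

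Let $d=\max(0,1-\theta_j)$ and $\delta=\eta/\sqrt v$. By (2), $(1+a_j)/(1+a_1)\ge1-d-2\delta$. Condition (1) and Bernoulli's inequality then give $q_j/q_1\ge1-\alpha(d+2\delta)$. So (3) implies
$$d'\le(1+\beta\pi)d+\pi(4ju+2\alpha\delta).$$
Iterate from $d(1)=0$, using (4) and (8).

(ii) We have $1-S_j\le\sum_{i\le j}a_i/m\le0.02$. Since $S_j$ is nonincreasing in time,
$$Y_j\ge0.98\sum_{i\le j}X_i\ge0.88\,ju.$$
Thus $1-S_j\ge0.87\,ju$, while $1-S_1\le1.01\,u\le0.51\,ju$. Hence $1-\sigma_j\ge S_1-S_j\ge ju/3$.

(iii) Insert (4) and $\pi_su_s\le u_{s+1}-u_s$ into (8). This gives
$$\lambda_t\le u_t^\beta\Big(u_1^{1-\beta}+\int_{u_1}^{u_t}z^{-\beta}\,dz\Big),$$
and the three bounds follow by evaluating the integral. ∎

### 4.3 Zipf's Law below Quadratic Bias

*Summary.* Theorem 2 proves the ex-post law, and its transient form, for every RS with bias at most $\alpha<2$. Theorem 3 gives an RS with bias at most $2$ that violates it.

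*Take-away.* Below the threshold, each CC keeps pace with the best one until it reaches its Zipf share, up to constants. For PA with $h=1$, order $n\log n$ users suffice. This is optimal up to the logarithm, since $a_n(T)\asymp m/n$ forces $m\gtrsim n$.

**Theorem 2.** *For each $0\le\alpha<2$ there is a constant $C$ with the following property. Suppose the RS has bias at most $\alpha$ and $m\ge CN^{\max(1,2\alpha-1)}\log N$. Then, with probability at least $1-1/N$,*
$$a_k(t)\asymp\min\big(a_1(t),\,m/k\big)\qquad\text{for all }1\le k\le n\text{ and all }t\ge1.$$
*In particular, $a_k(T)\asymp m/k$ for all $k$.*

*Proof.* An RS with bias at most $\alpha<1$ also has bias at most $1$, so we may assume $\alpha\ge1$. For large $C$, regular runs are in setting (A). Lemma 2 gives $X_k\lesssim\min(u,1/k)$.

By Lemma 3(iii), $\lambda'\le\alpha\lambda+u\lesssim u$. By (4), $\eta\Gamma\lesssim\varepsilon$. So Lemma 3(i) gives
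$$1-\theta_k(t+1)\le C(ku_t+\varepsilon).$$
For a small constant $c$, it follows that $\theta_k\ge1/2$ up to and including the first time at which $ku\ge c$. Since $X_k$ is nondecreasing, $X_k\ge\frac12\min(u,c/k)$ at all times. Lemma 1 completes the proof. ∎

For the converse, let $b_1\ge b_2$ be the two largest of the numbers $1+a_j$. The *leader RS* gives weight $(b_1/b_2)^2$ to a most followed CC and weight $1$ to all others. It recommends in proportion to these weights, and so has bias at most $2$.

**Theorem 3.** *Consider the leader RS with $h=1$, $n$ sufficiently large and $m\ge n^6$. With probability at least $1-1/n$, we have $a_2(T)\asymp m/\log n$.*

*Proof.* Put $\xi=\eta n$, so that $\xi n\to0$. Regular runs are in setting (A) with $\alpha=2$. Write $\theta=\theta_2$.

Lemma 2 gives $b_1=(1+O(\xi))mX_1$ and $b_2=(1+O(\xi))mX_2$. If the chosen leader is not $CC_1$, then both $b_1/b_2$ and $\theta$ equal $1+O(\xi)$. In all cases, therefore,
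$$q_2/q_1=(1+O(\xi))\theta^2,\qquad r-1\le q_1/u\lesssim1/(v\theta^2).$$

Let $t_*$ be the first time with $\theta<0.9$ or $u>1/200$. Before $t_*$ we have $r-1\lesssim1/v$. Hence $r\lesssim1$ there, and $\sum_{t<t_*}\pi_t^2\lesssim1$ by (4). Parts (i) and (iii) of Lemma 3 give $u_{t_*}\gtrsim1/\log n$. Thus
$$X_2(t_*)\ge0.9\,u_{t_*-1}\gtrsim1/\log n,$$
which proves the lower bound.

From $t_*$ on, $r-1\lesssim u/(nX_2^2)\lesssim(\log n)^2/n$. Also $\sum_t\pi_t\le\log(2n)$. So $r\lesssim1$ and $\sum_t\pi_t^2\lesssim1$ over the whole run, and
$$\frac{\Gamma_T}{\Gamma_s}=\frac{u_T}{u_s}\prod_{l=s}^{T-1}(1-\pi_l^2)\asymp\frac1{u_s}.$$
Now iterate (5) with $w=(1+O(\xi))\sigma_2$, using Lemma 3(ii) before $t_*$:
$$\frac1{\theta(T)}-1\ge\frac23\sum_{s<t_*}\pi_su_s\frac{\Gamma_T}{\Gamma_{s+1}}-C\xi\Gamma_T\ge c\sum_{s<t_*}\pi_s-o(1).$$
Since $\pi\gtrsim\log r$, the last sum is at least $c\log v_{t_*}\gtrsim\log n$. This proves the upper bound. ∎

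### 4.4 The Zipf Constant

*Summary.* When the best CC's audience changes little in one round, $\theta_j$ approaches a function of $ju$ alone. Lemma 4 constructs this function, and Theorem 4 proves convergence to it.

*Take-away.* In this regime, popularity bias keeps the Zipf exponent but removes the same fraction $1-\zeta(\alpha)$ of the audience from all CCs of intermediate rank. A rough numerical integration, which the proofs do not use, gives $\zeta(1)\approx0.7$.

**Lemma 4.** *For $0\le\alpha<2$ there is a unique continuous $\varphi:[0,\infty)\to(0,1]$ with $\varphi(s)=1-O(s)$ and*
$$s\varphi(s)=\int_0^s\varphi(z)^\alpha e^{-G(z)}dz,\qquad G(s)=\int_0^s\varphi(z)^\alpha\log(s/z)\,dz.\tag{9}$$
*The limit $\zeta(\alpha)=\lim_{s\to\infty}s\varphi(s)$ exists. We have $\zeta(0)=1$, and $0<\zeta(\alpha)<1$ for $0<\alpha<2$. Moreover, $\zeta(\alpha)\sim2-\alpha$ as $\alpha\uparrow2$.*

*Proof.* Let $B=1/(2-\max(1,\alpha))$. Consider the continuous functions with $1-Bs\le\varphi(s)\le1$ on a short interval $[0,s_0]$, with the complete metric $\sup_s|\varphi(s)-\psi(s)|/s$.

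For such functions $G(s)\le s$, and so $1-\varphi^\alpha e^{-G}\le2Bs$. Hence the map $\varphi\mapsto s^{-1}\int_0^s\varphi^\alpha e^{-G}$ preserves this set. Its Lipschitz constant is at most $\alpha/2+O(s_0)<1$. This gives a solution near zero. The same Lipschitz estimate, on a shorter interval if necessary, gives uniqueness among functions with $\varphi=1-O(s)$.

With $F=s\varphi$ and $H=\int_0^s\varphi^\alpha$, equation (9) becomes
$$\frac{dF}{ds}=(F/s)^\alpha e^{-G},\qquad\frac{dH}{ds}=(F/s)^\alpha,\qquad\frac{dG}{ds}=\frac Hs.$$
Here $F$ increases and $F\le s$ is preserved. So the solution extends uniquely to all $s$, and $G(s)\to\infty$.

Let $D=\varphi^{\alpha-1}e^{-G}$, so that $s\,d\varphi/ds=\varphi(D-1)$. Wherever $D=1$ with $s>0$, the derivative of $D$ is negative. If $D(s_1)\ge1$ for some $s_1>0$, then $D>1$ on $(0,s_1)$, which contradicts $\varphi\le1=\varphi(0)$. Thus $\varphi$ is strictly decreasing, and $\varphi^\alpha\le H/s=dG/ds$. It follows that
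$$0<\zeta(\alpha)=\int_0^\infty\varphi^\alpha e^{-G}\le1,$$
with equality exactly when $\alpha=0$.

Finally, let $\alpha=2-\tau$ with $\tau\downarrow0$, and $\beta=1-\tau$. Differentiating $F^{-\beta}-s^{-\beta}$, which tends to $0$ as $s\downarrow0$, gives
$$F(s)^{-\beta}-s^{-\beta}=\beta\int_0^sz^{-\alpha}\big(1-e^{-G(z)}\big)dz.$$
Using $G(z)\le z$, we get $\zeta^{-\beta}\le1/\tau+1$ and $\varphi(s)^{-\beta}\le1+s/\tau$. The second bound shows that $1-e^{-G(z)}=(1+o(1))z$ uniformly on $(0,\tau^2]$. So $\zeta^{-\beta}\ge(1-o(1))\tau^{2\tau}/\tau$. Hence $\zeta^\beta\sim\tau$, and therefore $\zeta\sim\tau$. ∎

**Theorem 4.** *Fix $0\le\alpha<2$ and use $\mathrm{PA}_\alpha$. Let $n\to\infty$ and $m/(N^{\max(1,2\alpha-1)}\log N)\to\infty$. If $\alpha>1$, assume also that $h\to0$. Then, for every $K\to\infty$ with $K\le\sqrt n$,*
$$\max_{K\le k\le n/K}\Big|\frac{k\,a_k(T)}m-\zeta(\alpha)\Big|\to0\quad\text{in probability.}$$

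*Proof.* It suffices to show that $kX_k(T)\to\zeta(\alpha)$ along every sequence of regular runs and ranks with $k\to\infty$ and $k/n\to0$. We are in setting (A) with exponent $\max(1,\alpha)$, and may let $\varepsilon\to0$. Lemmas 2 and 3 and the proof of Theorem 2 give
$$1-Cju-o(1)\le\theta_j\le1+o(1),\qquad\theta_j\gtrsim\min(1,1/(ju)).\tag{10}$$
Fix $M>0$, and consider the times with $ku\le M$.

*Step 1: rounds are short.* We have $u'-u\lesssim h/W$, where $W=\sum_j\theta_j^\alpha$. If $\alpha\le1$, then (10) gives $W\gtrsim\log(1+nu)/u$. Thus
$$k(u'-u)\lesssim M/\log(1+Mn/k)\to0.$$
If $\alpha>1$, then $W\gtrsim\min(n,1/u)$, so $k(u'-u)\lesssim h(k/n+M)\to0$. Also $ku_1=k/N\to0$.

*Step 2: an approximate equation.* Set $u_0=0$ and $\theta_j(0)=1$. For $0\le s\le M$, let $t(s)$ be the last time with $ku_t\le s$. Define
$$\Theta_j(s)=\theta_j(t(s)),\qquad G_j(s)=\frac1k\sum_{i\le j}\int_0^s\Theta_i^\alpha.$$
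All errors below are uniform in $j\le k$ and $s\le M$.

Since $S_1=1-o(1)$, we have $q_j=(1+o(1))\theta_j^\alpha(u'-u)$. So each $Q_j(t)$ is $o(1)$, and $\sum_{t<t(s)}Q_j(t)=G_j(s)+o(1)$. By (2),
$$1-Y_j'=(1-Q_j)(1-Y_j)+O(\eta Q_j).$$
It follows that $S_j(t(s))=e^{-G_j(s)}+o(1)$. The definition of $X_j$ then gives
$$s\Theta_j(s)=\int_0^s\Theta_j^\alpha e^{-G_j}+o(1).\tag{11}$$

*Step 3: comparison with $\varphi$.* The functions $\varphi_j(s)=\varphi(js/k)$ satisfy the same approximate system (11). This follows from (9) and a Riemann sum for the identity $G(xs)=\int_0^x\int_0^s\varphi(z_1z_2)^\alpha dz_2\,dz_1$.

Let $E(s)=\limsup\max_{j\le k}|\Theta_j(s)-\varphi_j(s)|$. In this step, constants may depend on $M$. By (10), $E(s)\le Cs$. Also by (10), the map $x\mapsto x^\alpha$ has Lipschitz constant at most $\alpha+Cs+o(1)$ between $\Theta_j(s)$ and $\varphi_j(s)$. Subtracting the two systems and applying the reverse Fatou lemma gives
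$$sE(s)\le\int_0^s\Big((\alpha+Cz)E(z)+C\int_0^zE\Big)dz.$$
So $L=\sup_{0<s\le s_0}E(s)/s$ satisfies $L\le(\alpha/2+Cs_0)L$. As $\alpha<2$, we get $L=0$ for small $s_0$. Grönwall's inequality then gives $E=0$ on $[s_0,M]$.

*Step 4: the remaining rounds.* We have shown that $kX_k(t(M))\to M\varphi(M)$ and $S_k(t(M))\to e^{-G(M)}$. By (6), later rounds add at most $Ce^{-G(M)}+o(1)$ to $kX_k$, with $C$ independent of $M$. Let $M\to\infty$. ∎

### 4.5 Quadratic and Superquadratic Attachment

*Summary.* For $\alpha\ge2$, lag can grow faster than audiences do. Lemma 5 shows that about $\min(n,1/\lambda)$ CCs share the recommendations, which determines the growth per round. Lemma 6 solves the resulting recursion for $y$. Theorem 5 reads off the final audiences.

*Take-away.* With $h=1$ and enough users, $\mathrm{PA}_\alpha$ obeys Zipf's law for every finite $\alpha$. From $\alpha=2$ on, however, this depends on many users acting between two updates of the RS. At ranks far below $n$, the Zipf constant has order $\sqrt h$ when $\alpha=2$ and order $h$ when $\alpha>2$.

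This subsection is in setting (B). Thus $\theta_j\le1$, and $\pi_1\ge1/4$ by the proof of Lemma 2. By (8), $\eta\Gamma\le\eta N\lambda\le\varepsilon\lambda$. Lemma 3(i) and the recursion for $\lambda$ now give
$$1-\theta_j\le5j\lambda,\qquad y'=\frac{(1+\beta\pi)y+\pi}{r},\qquad y_1=1.\tag{12}$$

Let $W=\sum_j\theta_j^\alpha$, so that $r-1\asymp hS_1/(uW)$. By (12) and $\theta_1=1$, we have $W\gtrsim\min(n,1/\lambda)$. Hence
$$r-1\lesssim1/v+hy.\tag{13}$$
This implies $y\gtrsim1$ at all times. Indeed, if $y\ge1$, then $y'\ge y/r\gtrsim1$. If $y<1$, then $y'\ge(1-\pi)y+\pi/r$, which is a convex combination of $y$ and $1/r\gtrsim1$. Consequently, $u\lesssim\lambda$ and $\lambda'\lesssim\lambda$.

We can therefore fix a constant $\kappa\in(0,1)$ such that, for $j\ge2$, the condition $j\lambda<\kappa$ implies the hypotheses of Lemma 3(ii). Define
$$t_j=\min\{t\ge1:j\lambda_t\ge\kappa\}.$$
This is the time at which $CC_j$ falls noticeably behind. Since $u_T\ge1/2$, we have $t_j\le t_2\le T$. Since $j\lambda_1\le1$ and $\lambda'\lesssim\lambda$, we also have $j\lambda_{t_j}\asymp1$.

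**Lemma 5.** *For $j\ge2$ and $t\ge t_j$,*
$$\theta_j(t)^\beta\lesssim\Gamma_{t_j}/\Gamma_t.\tag{14}$$
*Moreover, $r\lesssim1$ at all times, $y\lesssim1/h$ for $t\le t_2$, and*
$$\pi\asymp1/v+hy\qquad\text{for }t<t_2.\tag{15}$$

*Proof.* If $t_j=1$, then $ju_1\ge\kappa$. So (6) gives $\theta_j(t)\lesssim u_1/u_t$, and (14) follows from (4).

If $t_j\ge2$, iterate (7) with $i=1$, using Lemma 3(ii):
$$\Psi(\theta_j(t_j))-C_1\eta\ge\frac{\beta j}3\sum_{s<t_j}\pi_su_s\frac{\Gamma_{t_j}}{\Gamma_{s+1}}-C_1\eta\Gamma_{t_j}\ge(cj-C_1\varepsilon)\lambda_{t_j}\gtrsim1.$$
The middle inequality uses (8) and $\pi_1\ge1/4$. Continuing the iteration of (7) beyond $t_j$ gives (14).

We next bound $W$ from above. Fix $j\ge2$ and $t\ge t_j$. Put $g_l=\Gamma_t/\Gamma_l$ and $g=g_{t_j}$. Then $\beta\pi_lg_{l+1}=g_l-g_{l+1}$, and $u_l\le u_tg_l^{-1/\beta}$ by (4). Therefore
$$\lambda_t=g\lambda_{t_j}+\sum_{l=t_j}^{t-1}\pi_lu_lg_{l+1}\le g\lambda_{t_j}+\frac{u_t}\beta\int_1^gz^{-1/\beta}dz\lesssim\frac gj+u_t\,g^{1-1/(2\beta)}.$$
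By (14), $g\lesssim\theta_j^{-\beta}$. By (6), $ju_t\lesssim\theta_j^{-1}$. Together these give
$$j\lambda_t\lesssim\theta_j(t)^{-(\alpha-1/2)},$$
which also holds trivially for $t<t_j$. Thus $\theta_j^\alpha\lesssim\min(1,(j\lambda)^{-\alpha/(\alpha-1/2)})$, and the exponent $\alpha/(\alpha-1/2)$ exceeds $1$.

For $t<t_2$ we have $\lambda<1$ and $S_1\ge1/2$. Summing over $j$ gives $W\lesssim\min(n,1/\lambda)$. With (13), this shows that $r-1\asymp1/v+hy$ at these times. By (12),
$$y'\le\frac{\alpha y+1}{1+chy}\lesssim\frac1h.$$
So $y\lesssim1/h$ up to time $t_2$. Hence $r\lesssim1$ before $t_2$, and (15) follows. For $t\ge t_2$, we have $u_t\ge\lambda_{t_2}/y_{t_2}\gtrsim h$, so $r-1\le h/u\lesssim1$. ∎

**Lemma 6.** *For $1\le t\le t_2$,*
$$y\asymp\begin{cases}\min\big(h^{-1/2},\log(ev)\big)&\text{if }\alpha=2,\\ \min\big(h^{-1},v^{\alpha-2}\big)&\text{if }\alpha>2.\end{cases}$$

*Proof.* By Lemma 5, $\pi$ is bounded away from $1$. So $\pi\asymp\log r$ and $y'\gtrsim y$. Let $c_1>0$ be a sufficiently small constant.

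*Case $\alpha>2$.* The upper bounds are in Lemmas 3(iii) and 5. For the lower bound, put $\gamma=\alpha-2$. By (12) and (15),
$$\log(y'/y)\ge\gamma\log r-C\pi^2\ge\gamma\log r-C\pi/v-C\pi hy.\tag{16}$$
If $hy_t>c_1$, there is nothing to prove. Otherwise, let $[s,t]$ be the longest interval ending at $t$ on which $hy\le c_1$.

For $l\in[s,t]$, sum (16) from $l$ to $t-1$. Using $\sum\pi/v\le2$ and $\pi\le\log r$, we get $y_t\gtrsim y_l(v_t/v_l)^{\gamma/2}$. Hence $hy_l\lesssim(v_l/v_t)^{\gamma/2}$. Since $\pi_lv_l^{\gamma/2}\lesssim v_{l+1}^{\gamma/2}-v_l^{\gamma/2}$, it follows that $\sum_{l=s}^{t-1}\pi_lhy_l\lesssim1$.

Summing (16) once more now gives $y_t\gtrsim y_s(v_t/v_s)^\gamma$. If $s=1$, this is $y_t\gtrsim v_t^\gamma$. If $s>1$, it gives $y_t\gtrsim y_{s-1}\gtrsim1/h$.

*Case $\alpha=2$.* Here (12) reads
$$y'=y+\pi\big(1-\pi(y+1)\big).$$
Increments are at most $1$, and by (15) they are negative once $hy^2$ exceeds a constant. So $y\lesssim h^{-1/2}$. Lemma 3(iii) gives the other upper bound.

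For the lower bound we may assume $hy_t^2\le c_1$. Let $[s,t]$ be the longest interval ending at $t$ with this property. For the steps in this interval, (15) and $1\lesssim y\le\log(ev)$ give
$$y'\ge y+\pi/2-C\pi v^{-1/2}.$$
By (4), $y_t\ge y_s+c\log(v_t/v_s)-C$. Since $y_t\gtrsim1$, this implies $y_t\gtrsim y_s+\log(v_t/v_s)$. If $s=1$, we get $y_t\gtrsim\log(ev_t)$. If $s>1$, we get $y_t\gtrsim y_{s-1}\gtrsim h^{-1/2}$. ∎

**Theorem 5.** *For each $\alpha\ge2$ there is a constant $C$ such that, under $\mathrm{PA}_\alpha$ with $m\ge CN^3\log N$, the following holds with probability at least $1-1/N$. For all $2\le k\le n$,*
$$a_k(T)\asymp\frac mk\cdot\begin{cases}\sqrt h+1/\log(eN/k)&\text{if }\alpha=2,\\ h+(k/N)^{(\alpha-2)/(\alpha-1)}&\text{if }\alpha>2.\end{cases}$$
*In particular, $a_k(T)\asymp m/k$ when $h=1$.*

*Proof.* For large $C$, regular runs are in setting (B). We first show that $X_k(T)\asymp u_{t_k}$.

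If $t_k=1$, then $X_k(T)\ge u_1$. Otherwise $X_k(T)\ge0.9\,u_{t_k-1}\gtrsim u_{t_k}$. For the upper bound, let $t\ge t_k$. Lemma 5 and $\Gamma_{t+1}\le\alpha\Gamma_t$ give
$$\frac{X_k(t+1)}{X_k(t)}-1\lesssim\theta_k^\beta(r_t-1)\lesssim\frac{\pi_t\Gamma_{t_k}}{\Gamma_{t+1}}=\frac{\Gamma_{t_k}}\beta\Big(\frac1{\Gamma_t}-\frac1{\Gamma_{t+1}}\Big).$$
The right side sums to at most $1/\beta$. So $X_k(T)\lesssim X_k(t_k)\le u_{t_k}$.

At time $t_k$ we have $vy=N\lambda\asymp N/k$. If $\alpha>2$, Lemma 6 turns this into $\min(v/h,v^\beta)\asymp N/k$. Hence
$$v\asymp hN/k+(N/k)^{1/\beta}.$$
If $\alpha=2$, it gives $\min(v/\sqrt h,\,v\log(ev))\asymp N/k$. Hence
$$v\asymp(N/k)\big(\sqrt h+1/\log(eN/k)\big).$$
Since $a_k(T)\asymp mv_{t_k}/N$, the theorem follows from Lemma 1. ∎

### 4.6 Fairness for Content Creators

*Summary.* The estimates for audiences give bounds on ranks (Corollary 1) and locate the transition to a single winner (Corollary 2).

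*Take-away.* The simulations in [1] show that PA often misplaces CCs of intermediate quality. With $m\gg n\log n$ users, these misplacements are a vanishing fraction of the rank for $1\ll k\ll n$.

**Corollary 1.** *Under the assumptions of Theorem 2, or of Theorem 5 with $h=1$, we have $\operatorname{rank}(k)\asymp k$ for all $k$ with probability at least $1-1/N$. Under the assumptions of Theorem 4, $\operatorname{rank}(k)/k\to1$ in probability, uniformly for $K\le k\le n/K$.*

*Proof.* Suppose $m/(Cj)\le a_j(T)\le Cm/j$ for all $j$. Then $CC_k$ is behind every $CC_j$ with $j<k/C^2$, and ahead of every $CC_j$ with $j>C^2k$. This proves the first claim. For the second, apply Theorem 4 with $K/C^2$ in place of $K$ to the remaining values of $j$. ∎

**Corollary 2.** *Fix $\alpha$, use $\mathrm{PA}_\alpha$, and let $h\to0$ with $m\ge CN^3\log N$. Then $\max_{k\ge2}a_k(T)/m\to0$ in probability if and only if $\alpha\ge2$.*

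*Proof.* For $\alpha<2$, Theorem 2 gives $a_2(T)\gtrsim m$ with probability tending to one. For $\alpha\ge2$, apply Theorem 5 and note that $k/N\le h$. ∎

## 5 Conclusion

We proved that Zipf's law in the quality-based model survives the feedback between popularity and exposure. Under PA it holds in expectation, within a factor of two, on platforms of every size. With enough users it holds ex-post for every RS whose bias is bounded by an exponent below two, and this threshold is sharp. Stronger power-law RSs retain the law only to the extent that many users act between updates.

Three questions remain open here. We do not claim that our population requirements are optimal for $\alpha>1$. For $\alpha>1$ and fixed $h$, we determine audiences only up to constants. Finally, Theorem 1 does not decide whether expected audiences under PA are exactly monotone in quality for all $m$ and $n$.
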